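# The largest eigenvalues of a sparse random graph determine its stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that compare graphs through their eigenvalues presume that the spectrum is a fingerprint of the model that generated the graph. We prove this for every stochastic block model of bounded average degree. Two such models have the same limiting spectral distribution if and only if they have a common equitable quotient. No genericity or signal-to-noise assumption is needed. Any upper tail of the distribution suffices, and two connected models with no common quotient are separated by a polylogarithmic number of top eigenvalues of one graph. As a consequence, the model can be recovered from the spectral Fréchet mean of a sample. For any two bounded kernels we prove the analogous identification at all but finitely many values of the average degree.

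## 1. Introduction.

Ferguson and Meyer [7] average a set of graphs by taking their Fréchet mean for the $\ell_2$ distance between adjacency eigenvalues, and they approximate this mean with a stochastic block model. Their premise is that eigenvalues characterize a graph. Their construction, however, leaves the community sizes free, and one of their experiments shows two visibly different block models with nearly identical spectra. It is therefore unclear what a spectral average retains of the model behind the data.

We answer this question when the edge density is of order $1/n$, a sparser regime than the one in [7]. Here the largest eigenvalues are created by vertices of unusually high degree, and they are usually treated as noise that hides the communities [15]. We show that they encode the number of communities, their sizes and all connection probabilities, up to an unavoidable equivalence.

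The proof rests on two facts. (1) If $y$ is the square of the eigenvalue created by a vertex of high degree, then the digits of $y$, written in base $y$, count closed walks near that vertex, up to carries. (2) The moments of these digits, viewed as functions of the degree, cannot cancel between different communities.

## 2. State of the Art.

The direct problem is well understood. Sparse inhomogeneous random graphs converge locally to multi-type Poisson trees [5], and their spectral distributions converge to a limit with explicit moments [2, 6, 13]. To our knowledge, the inverse problem was open. For instance, the consistency theory for fitting a model by its spectral density [20] takes injectivity as a hypothesis.

Related inverse problems have negative answers. Almost every tree has a cospectral mate [19], as does the giant component of a sufficiently sparse random graph [21]. Different kernels can have integral operators with the same eigenvalues [3, 12].

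Block models can be identified from counts of suitable trees [4, 9]. In general, tree densities determine a kernel up to fractional isomorphism [8], and so does the local limit [11]. But the spectrum supplies only one linear combination of tree densities for each walk length, whereas the number of trees grows exponentially.

Krivelevich and Sudakov [14] related the largest eigenvalue of a sparse Erdős–Rényi graph to its largest degree. Alt, Ducatez and Knowles [1] and, at constant degree, Hiesmayr and McKenzie [10] showed that the top eigenvalues are governed by balls around vertices of high degree, and computed the first correction terms. We use their mechanism, and a graph decomposition in the style of [14]. We need the expansion to every order and for block models, so we prove it here. The digits we use are a variant of Rényi's expansions in a non-integer base [17].

## 3. Main Contributions.

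Theorem 1 decides exactly when two sparse block models have the same limiting spectrum. Theorem 2 shows that $(\log n)^{O(1)}$ eigenvalues of one graph carry the distinction. Theorem 3 treats arbitrary bounded kernels, by an independent argument. Corollary 1 recovers the block model from a sample Fréchet mean.

## 4. Notations.

A graph $G$ on $n$ vertices has adjacency eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The truncated spectral pseudometric of [7] is
$$d_{A_c}(G,G')=\Big(\sum_{i\le c}|\lambda_i(G)-\lambda_i(G')|^2\Big)^{1/2}.$$

### 4.1. Stochastic Block Models

**Definition 1.** A *block model* $\mathcal B=(s,P)$ consists of a probability vector $s$ with finitely many entries, all positive, and a symmetric nonnegative matrix $P$. The random graph $G_n$ has communities of sizes $n_a$, with $|n_a-s_an|\le n^{2/3}$. Vertices in communities $a$ and $b$ are joined independently with probability $P_{ab}/n$. The model is *connected* if the pairs with $P_{ab}>0$ connect all the communities.

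Put $M_{ab}=P_{ab}s_b$ and $d_a=\sum_bM_{ab}$. Let $\mathcal T_a$ be the random rooted tree whose root has type $a$, and in which each vertex of type $b$ independently has $\mathrm{Poisson}(M_{bb'})$ children of each type $b'$. The limit of the empirical spectral distribution of $G_n$ is denoted by $\nu_{\mathcal B}$ (see Appendix A).

**Definition 2.** A partition of the communities is *equitable* if, for all classes $\alpha,\beta$, the sum $\bar M_{\alpha\beta}=\sum_{b\in\beta}M_{ab}$ is the same for every $a\in\alpha$. The *quotient* is the block model with sizes $\bar s_\alpha=\sum_{a\in\alpha}s_a$ and matrix $\bar M_{\alpha\beta}/\bar s_\beta$. Two models are *equivalent* if they have a common quotient, up to relabeling. A model is *reduced* if its only equitable partition is into singletons.

Passing to a quotient does not change the laws of the unlabeled trees $\mathcal T_a$. A model with distinct expected degrees $d_a$ is reduced.

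### 4.2. Kernels

A *kernel* is a bounded symmetric measurable function $f:[0,1]^2\to[0,\infty)$. In $G(n,\rho_nf)$ the vertices receive independent uniform positions $x_i$, and $ij$ is an edge with probability $\rho_nf(x_i,x_j)$. For $\rho_n=1/n$ the limiting spectral distribution is denoted by $\nu_f$. For a tree $T$, put
$$t(T,f)=\int\prod_{ij\in E(T)}f(x_i,x_j)\,dx.$$
Two kernels are *fractionally isomorphic* if these densities agree for all trees [8].

## 5. Identification of the model from the spectrum.

**Theorem 1 (The spectrum determines the block model).** For any two block models $\mathcal B,\mathcal B'$, with any numbers of communities, the following are equivalent:

1. $\mathcal B$ and $\mathcal B'$ are equivalent;
2. $\nu_{\mathcal B}=\nu_{\mathcal B'}$;
3. $\nu_{\mathcal B}$ and $\nu_{\mathcal B'}$ agree on $(L,\infty)$ for some real $L$.

*Proof.* See Appendix B.

**Remark 1.** The moments of $\nu_{\mathcal B}$ are polynomials in $(s,P)$. By Hilbert's basis theorem, for each $k$ a fixed finite number of moments therefore decides equivalence among models with at most $k$ communities. Some equivalent models are mutually contiguous [16], so no statistic at all separates them consistently.

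**Remark 2.** The analogue of Theorem 1 fails for growing degrees. When $n\rho_n\to\infty$ and $\rho_n\to0$, the limiting law of $\lambda_i/\sqrt{n\rho_n}$ has Cauchy transform $\sum_ag_a(z)$, where $g_a(z-(Pg)_a)=s_a$ and $g_a\sim s_a/z$ [22]. Take $s=(\frac12,\frac14,\frac14)$, $v=(1,-1,-1)^T$ and
$$P=\mathbf 1\mathbf 1^T+e_1e_2^T+e_2e_1^T+\varepsilon vv^T,\qquad 0\le\varepsilon<1 .$$
At $\varepsilon=0$, the first equation minus the other two gives $v^Tg=0$. So the same $g$ solves the system for every $\varepsilon$, although these models are distinct and reduced.

Our next result concerns a single finite graph and very few eigenvalues.

**Theorem 2 (Polylogarithmically many eigenvalues suffice).** Let $\mathcal B,\mathcal B'$ be connected and not equivalent. There is a constant $L$ such that, with $c=\lceil(\log n)^L\rceil$, there are sets of graphs $\mathcal E_n,\mathcal E_n'$ satisfying
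$$\mathbb P_{\mathcal B}(G_n\in\mathcal E_n)\to1,\qquad \mathbb P_{\mathcal B'}(G_n\in\mathcal E'_n)\to1,$$
and $d_{A_c}(G,G')\ge1/c$ for all $G\in\mathcal E_n$ and $G'\in\mathcal E_n'$.

*Proof.* See Appendix B.

In particular, $O(\log\log n)$ bits of each of these eigenvalues are enough to tell the two models apart. We now drop the block structure.

**Theorem 3 (Arbitrary kernels).** If $f,f'$ are fractionally isomorphic, then $\nu_{xf}=\nu_{xf'}$ for all $x>0$. If they are not, then:

1. $\nu_{xf}\ne\nu_{xf'}$ for all but finitely many $x>0$;
2. there is an integer $j$ such that $\sum_i\lambda_i^{2j}$ distinguishes $G(n,\rho_nf)$ from $G(n,\rho_nf')$ with probability tending to one, whenever $1\ll n\rho_n\le n^{1/(5j)}$.

*Proof.* See Appendix C.

## 6. Application to the sample Fréchet mean.

Fix $N\ge1$ and $0<\varepsilon\le1$, and put $c=\lceil\varepsilon n\rceil$. Draw $G^{(1)},\dots,G^{(N)}$ from $\mathcal B$. A sample Fréchet mean $G_N^*$ is any graph on $n$ vertices that minimizes $\sum_id_{A_c}^2(G,G^{(i)})$.

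For $0<u<1$, let $Q_G(u)=\lambda_{\lceil un\rceil}(G)$, and let $Q_{\mathcal B}$ be the nonincreasing quantile function of $\nu_{\mathcal B}$. Let $\Theta$ be a compact set of models with $k$ communities. We estimate the model by
$$\widehat{\mathcal B}\in\operatorname*{argmin}_{\mathcal B'\in\Theta}\ \|Q_{G_N^*}-Q_{\mathcal B'}\|_{L^2(0,\varepsilon)} .$$

**Corollary 1 (The Fréchet mean retains the model).** If $\mathcal B\in\Theta$ is reduced, then $\widehat{\mathcal B}\to\mathcal B$ in probability as $n\to\infty$, up to relabeling.

*Proof.* See Appendix D.

## 7. Conclusion.

Among sparse block models, the limiting spectrum carries exactly the same information as the local limit, and all of it is present in the upper tail. The results are asymptotic. The sizes required by our proof of Theorem 2 are far beyond practical ones, and its test depends on the two models. We do not know whether the exceptional values in Theorem 3 ever occur for general kernels. By Theorem 1 they do not occur for block models.

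# Appendix

Appendix A lists the known results that we use. Appendix B proves Theorems 1 and 2, Appendix C proves Theorem 3, and Appendix D proves Corollary 1.

## Appendix A. Classic Results

**(A1) The limiting spectrum** [2, 5, 6, 13]. The empirical spectral distribution of $G_n$ converges weakly in probability, together with its moments, to $\nu_{\mathcal B}=\sum_as_a\nu_a$. Here $\nu_a$ is the expected spectral measure of $\mathcal T_a$ at its root. For a kernel, $\nu_f$ is symmetric and is determined by its moments
$$m_{2j}(f)=\sum_T\frac{N_j(T)}{|\mathrm{Aut}\,T|}\,t(T,f).\tag{1}$$
The sum is over isomorphism classes of trees, and $N_j(T)$ counts the closed walks of length $2j$ in $T$ that use every edge. Block models are the case of step kernels.

**(A2) Forests.** A forest of maximum degree $\Delta$ has adjacency norm at most $2\sqrt\Delta$. The rank of its adjacency matrix is twice the size of a smallest vertex cover.

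**(A3) Interlacing and inertia.** Deleting $p$ vertices changes the number of eigenvalues above any level by at most $p$. If a principal block of a symmetric matrix is positive definite, then the matrix and the Schur complement of that block have the same number of negative eigenvalues.

**(A4) Irreducibility along progressions** (Schinzel [18]). Let $\phi(z;D_1,\dots,D_h)$ be irreducible over $\mathbb Q$ and of positive degree in $z$. There is a coset $D^0+m\mathbb Z^h$ at every point of which $\phi$ is irreducible in $\mathbb Q[z]$.

## Appendix B. Proof of Theorems 1 and 2

In Theorem 1, statement 1 implies statement 2 by (A1), and 2 implies 3. We therefore assume throughout that $\mathcal B,\mathcal B'$ are not equivalent. The proof has five steps.

1. We merge communities that have the same walk statistics, and cancel what the two models share.
2. We attach a number $Y$ to each vertex of high degree.
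3. We build a test function from the digits of $Y$ that separates the two models.
4. We show that the numbers $Y$ approximate the squared top eigenvalues to any polynomial order.
5. We combine these estimates.

We write $O(D^{-\infty})$ for a quantity that is $O(D^{-L})$ for every $L$.

### Step 1: Sorting the communities by their walk counts

For a rooted tree $\tau$, let $w_j(\tau)$ be the number of closed walks of length $2j$ at the root, and let $R_\tau(t)=\sum_{j\ge0}w_jt^j$. The *branches* $\tau_1,\dots,\tau_m$ are the subtrees rooted at the children of the root. Put
$$\xi_j(\tau)=\sum_{i=1}^mw_j(\tau_i).$$
Thus $\xi_0=m$ is the root degree and $\xi_1$ is the number of grandchildren. Cutting a walk at its returns to the root gives $R_\tau=(1-\sum_j\xi_jt^{j+1})^{-1}$. Hence each $\xi_j(\tau)$ is a universal polynomial in $w_1(\tau),\dots,w_{j+1}(\tau)$. On $\mathcal T_a$ these variables have finite moments of all orders, because the sizes of balls do.

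Place the communities of both models side by side, with a block-diagonal matrix $M$. Define the formal power series
$$F_a(\theta)=\sum_bM_{ab}\,\mathbb E\exp\Big(\sum_{j\ge1}\theta_jw_j(\mathcal T_b)\Big),\qquad F_a(0)=d_a .$$
Write $a\sim b$ if $F_a=F_b$. Fix $J\ge1$ such that distinct series remain distinct when $\theta_j=0$ for $j>J$. From now on $\theta=(\theta_1,\dots,\theta_J)$.

**Lemma 1.** The classes of $\sim$ form an equitable partition.

*Proof.* The branches of $\mathcal T_b$ are independent and identically distributed, and their number is Poisson. So on $\mathcal T_b$, for every $\ell\ge0$,
$$\mathbb E\Big[\xi_0(\xi_0-1)\cdots(\xi_0-\ell+1)\,e^{\theta_1\xi_1+\dots+\theta_J\xi_J}\Big]=F_b^{\ell}\,e^{F_b-d_b}.$$
Each coefficient on the left is the expectation of a fixed polynomial in the $w_j(\mathcal T_b)$. If $a\sim a'$, it follows that
$$\sum_b(M_{ab}-M_{a'b})\,F_b^\ell\, e^{F_b-d_b}=0\qquad(\ell\ge0).$$
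Group the terms by class. The Vandermonde determinant of the distinct $F_b$ is nonzero in the integral domain $\mathbb R[[\theta]]$. Hence $\sum_{b\in\beta}(M_{ab}-M_{a'b})=0$ for each class $\beta$. ∎

We now use $a,b$ for the classes and $M$ for the quotient matrix. Let $\bar s_a$ and $\bar s'_a$ be the masses of class $a$ in the two models. Both vectors satisfy the relation
$$\gamma_aM_{ab}=\gamma_bM_{ba}.\tag{2}$$
Their sum is positive, so $M_{ab}>0$ exactly when $M_{ba}>0$.

Set $\gamma=\bar s-\bar s'$. This vector is nonzero, since otherwise the models would have a common quotient. By (2), its sign is constant on each connected component of $M$. Its positive and negative parts have the same mass $\kappa>0$. Therefore $\gamma_\pm/\kappa$, with $M$ restricted to their supports, define block models $\mathcal B_\pm$, and by (A1)
$$\nu_{\mathcal B}-\nu_{\mathcal B'}=\kappa\,(\nu_{\mathcal B_+}-\nu_{\mathcal B_-}).\tag{3}$$

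If $\mathcal B,\mathcal B'$ are connected, each of $\bar s,\bar s'$ is supported on one component. A component carries only one probability vector satisfying (2), so the two components differ. In that case $\mathcal B_+$ and $\mathcal B_-$ are quotients of $\mathcal B$ and $\mathcal B'$.

Discard the classes with $\gamma_a=0$, and put
$$d=\max_ad_a,\qquad q_m=d^m/m!\,.$$
At least two classes remain and at most one has $d_a=0$, so $d>0$.

### Step 2: The number attached to a hub

Fix an integer $r\ge\max(20,J+2)$. The integer $D$ will always be sufficiently large in terms of $r$ and the models.

A *hub* is a vertex of degree at least $D-D^{6/7}$. A hub is *tame* if its degree is at most $2D$ and its ball of radius $r+1$, as an induced subgraph, is a tree whose other vertices have degree at most $D^{7/8}$ in that tree. For a tame hub we compute $\xi_0,\dots,\xi_r$ in this tree. We define $Y$ as the unique positive solution of
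$$y=\sum_{j=0}^{r-1}\xi_j\,y^{-j}.\tag{4}$$
Clearly $Y\ge\xi_0$. By (A2),
$$\xi_{j+1}\le4D^{7/8}\xi_j\qquad(0\le j<r).\tag{5}$$

Let $C_1=\lceil4d\rceil+5$. We claim that the root of $\mathcal T_a$ satisfies
$$\mathbb P(\text{tame},\ Y\ge D-1,\ \xi_0\le D-C_1)\le e^{-D/2}q_D,\tag{6}$$
$$\mathbb P(\text{tame},\ Y\ge D-1)\le D^{C_1+1}q_D.\tag{7}$$
On the event in (6), relations (4) and (5) give $Y\le\xi_0+2\xi_1/Y$, so $\xi_1\ge(2d+1)D$. Given $\xi_0\le D$, the variable $\xi_1$ is dominated by $\mathrm{Poisson}(dD)$, so this has conditional probability at most $e^{-D}$. Also $\mathbb P(\xi_0=D-i)\le(D/d)^iq_D$. Summing over $i\le D^{6/7}$ gives (6). Adding $\mathbb P(\xi_0>D-C_1)$ gives (7).

For a block model and a function $\varphi$, define
$$I_{\mathcal B}(\varphi)=\sum_as_a\,\mathbb E\big[\varphi(Y);\ \text{the root of }\mathcal T_a\text{ is a tame hub}\big].$$
This depends on $r$ and $D$, and it is unchanged by passing to a quotient.

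### Step 3: Reading the digits

**Proposition 1.** There are a constant $C_0$ and 1-Lipschitz functions $\varphi_D$ supported in $[D,D+2]$, none depending on $r$, such that for each fixed $r$ and all large $D$,
$$|I_{\mathcal B_+}(\varphi_D)-I_{\mathcal B_-}(\varphi_D)|\ge D^{-C_0}q_D .$$

*Proof.* Let $\mathcal A=\{a:d_a=d\}$. For $a\in\mathcal A$, the branches of $\mathcal T_a$ are copies of a tree $\mathcal S_a$, which is $\mathcal T_b$ with probability $M_{ab}/d$. Put $\bar R_a=\mathbb ER_{\mathcal S_a}$. We write $[t^j]$ for the coefficient of $t^j$.

*The carries.* Choose $\alpha\in(0,1)$ outside the countable additive group generated by the coefficients of the $\bar R_a$. Choose integers $u_{a,1},\dots,u_{a,J+1}$ successively so that the polynomial $u_a(t)=1+\sum_ju_{a,j}t^j$ satisfies
$$\beta_{a,j}:=[t^j]\,u_a\bar R_a\in(\alpha,\alpha+1)\qquad(1\le j\le J+1).$$
Fix $\eta>0$ such that every $\beta_{a,j}$ is at distance at least $2\eta$ from both endpoints. Put $\ell_a=u_{a,1}$, and note that $|\ell_a|\le d+2\le C_1$.

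*The digits.* For $y>0$ define
$$z_0=y,\qquad e_j=\lfloor z_j-\alpha\rfloor,\qquad z_{j+1}=y\,(z_j-e_j).$$
We compute these at $y=Y$ on $\mathcal T_a$, given $\xi_0=m$ with $|m-D|\le C_1$. Define integers $\zeta_j$ by the polynomial identity
$$1-\sum_j\zeta_jt^{j+1}=u_a(t)\Big(1-\sum_{j<r}\xi_jt^{j+1}\Big).\tag{8}$$
Then $\zeta_0=m-\ell_a$, and (4) gives $Y=\sum_j\zeta_jY^{-j}$.

Each $\xi_j$ is a sum of $m$ independent copies of a variable with finite moments of all orders. So with probability $1-O(D^{-\infty})$, the root is tame and $|\xi_j-m\,\mathbb Ew_j(\mathcal S_a)|\le D^{2/3}$ for all $j<r$. On this event $Y=D+O(1)$, every $\zeta_j$ is $O(D)$, and $\zeta_j/Y=\beta_{a,j}+o(1)$ for $1\le j\le J+1$. Induction on $j$ now gives
$$z_j=\sum_{i\ge j}\zeta_iY^{j-i}=\zeta_j+\beta_{a,j+1}+o(1),\qquad e_j=\zeta_j\qquad(0\le j\le J).\tag{9}$$

*The test function.* Let $\chi(x)=\min(1,\mathrm{dist}(x,\mathbb Z)/\eta)$. For a multi-index $p=(p_1,\dots,p_J)$, to be chosen below, put
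$$\psi_D(y)=\mathbf 1\{e_0=D\}\ e_1^{p_1}\cdots e_J^{p_J}\prod_{j=0}^J\chi(z_j-\alpha).$$
This function is supported in $[D,D+2]$, where all digits are $O(D)$. That interval splits into finitely many pieces on which $e_0,\dots,e_J$ are constant. On each piece, $z_j=y^{j+1}-\sum_{i<j}e_iy^{j-i}$ has derivative $O(D^j)$. At a point where a digit jumps, take the first $j$ with $z_j-\alpha\in\mathbb Z$. This $z_j$ is continuous at the point, so $\psi_D$ tends to zero there. Hence $\psi_D$ is Lipschitz with constant at most $D^{J+|p|+1}$.

By (6) and $Y\ge\xi_0$, root degrees with $|m-D|>C_1$ contribute $O(D^{-\infty})q_D$ to $I_{\mathcal B_\pm}(\psi_D)$. So do the types with $d_a<d$. For the remaining terms, (9) shows that all factors $\chi$ equal $1$, and that $e_0=D$ exactly when $m=D+\ell_a$. The exceptional event is negligible by the Cauchy–Schwarz inequality. Therefore
$$\kappa\big(I_{\mathcal B_+}-I_{\mathcal B_-}\big)(\psi_D)=e^{-d}\sum_{a\in\mathcal A}\gamma_a\,q_{D+\ell_a}\,\mathbb E_a\big[\zeta_1^{p_1}\cdots\zeta_J^{p_J}\,\big|\,\xi_0=D+\ell_a\big]+O(D^{-\infty})q_D .\tag{10}$$

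For $1\le j\le J$, let $U^a_j=[t^j]\,u_aR_{\mathcal S_a}$ and $v_{a,j}=u_{a,j+1}$. By (8), the vector $(\zeta_1,\dots,\zeta_J)$ is a sum of $\xi_0$ independent copies of $U^a$, minus $v_a$. Let $L_a(\theta)=\log\mathbb Ee^{\theta\cdot U^a}$, a formal series without constant term. The ratio $q_{D+\ell_a}/q_D$ is a nonzero rational function $g_a(D)$. The main term of (10) is thus $e^{-d}q_D\,p!\,[\theta^p]\Psi(D,\theta)$, where
$$\Psi(x,\theta)=\sum_{a\in\mathcal A}\gamma_a\,g_a(x)\,e^{-\theta\cdot v_a}\,e^{(x+\ell_a)L_a(\theta)}\ \in\ \mathbb R(x)[[\theta]] .$$
It remains to show that $\Psi\neq0$.

*The series $L_a$ are distinct.* Suppose that $L_a=L_b$, so that $U^a$ and $U^b$ have the same mixed moments. We have $U_1^a=\ell_a+w_1(\mathcal S_a)$, and $w_1(\mathcal S_a)$ is a finite mixture of Poisson variables. The functions $\mathbb E[U^a_je^{zU^a_1}]$ and $\mathbb Ee^{zU_1^a}$ are therefore entire in $z$, and are determined by the moments.

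As $z\to-\infty$, their ratio tends to $\mathbb E[U_j^a\mid w_1=0]$. On the event $w_1=0$ the branch is a single vertex, so $R_{\mathcal S_a}=1$ and $U_j^a=u_{a,j}$. Hence $u_a\equiv u_b$ modulo $t^{J+1}$. Consequently $(w_1,\dots,w_J)$ is the same affine function of $U^a$ as of $U^b$. Since $d_a=d_b$, we obtain $F_a=F_b$, that is, $a=b$.

*There is no cancellation.* After clearing denominators, $\Psi$ takes the form $\sum_ah_a(x)e^{xL_a}$, where each $h_a$ is a nonzero polynomial over $\mathbb R[[\theta]]$. Fix $a$ and apply $\prod_{b\ne a}(\partial_x-L_b)^{1+\deg h_b}$. This annihilates the terms with $b\ne a$. It multiplies the leading coefficient of $h_a$ by $\prod_{b\ne a}(L_a-L_b)^{1+\deg h_b}\neq0$. Hence $\Psi\ne0$.

Choose $p$ with $[\theta^p]\Psi\ne0$. This coefficient is a nonzero rational function that does not depend on $r$. For all large $D$, its absolute value is at least a fixed negative power of $D$. Taking $\varphi_D=D^{-J-|p|-1}\psi_D$ completes the proof. ∎

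### Step 4: The top eigenvalues come from tame hubs

**Proposition 2.** Let $\mathcal B$ be any block model with all $d_a\le d$. There is a constant $C$, independent of $r$, with the following property. For all large $D$, all $n\ge1/q_D$, and every 1-Lipschitz $\varphi$ supported in $[D,D+2]$,
$$\mathbb E\,\#\{i:\lambda_i\ge\sqrt D\}\le D^Cnq_D,\tag{11}$$
$$\mathbb E\Big|\sum_{\lambda_i>0}\varphi(\lambda_i^2)-nI_{\mathcal B}(\varphi)\Big|\le D^Cnq_D\big(D^{-r/8}+(nq_D)^{-1/2}\big).\tag{12}$$

*Proof.* The assumption gives $D\le\log n$. Bounds (6) and (7) apply, since they used only $d_a\le d$. Let $K=\max(1,\max P_{ab})$.

*(a) Exceptional vertices.* Condition on the presence of some prescribed edges. By Chernoff's bound, the probability that at least $x\ge Ku$ further edges meet a given set of $u$ vertices is at most $(eKu/x)^x$.

Call a vertex *heavy* if its degree is at least $D^{1/3}$. If $u$ heavy vertices each meet at most two prescribed edges, then together they meet at least $uD^{1/3}/3$ further edges. This has probability at most $\vartheta^u$, where
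$$\vartheta=(3eKD^{-1/3})^{D^{1/3}/3}.$$

Let $V_1$ be the set of vertices with at least $u=\lceil20D^{2/3}\rceil$ heavy neighbors. Then $\mathbb E|V_1|\le n(K\vartheta)^u\le nD^{-2D}$.

Let $V_2$ be the set of vertices on a cycle in which every edge has a heavy endpoint. At least half of the vertices of such a cycle are heavy, so $\mathbb E|V_2|\le\sum_{\ell\ge3}(2K\sqrt\vartheta)^\ell\le1$.

Let $V_3$ be the set of hubs that have degree above $2D$, or have another vertex of degree above $D^{7/8}$ within distance $2r+2$, or have a cycle in their ball of radius $r+1$. For $m\le2D$ we have
$$\mathbb P(\deg v\ge m)\le(d+O(n^{-1/3}))^m/m!\le2q_m.$$
So $v$ is a hub with probability at most $q_De^{O(D^{6/7}\log D)}$, and has degree above $2D$ with probability at most $q_De^{-D}$.

Now condition on the neighbors of $v$, at most $2D$ in number. The expected number of paths of length at most $2r+2$ from $v$ is $O(D)$. The endpoint of a given path has degree above $D^{7/8}$ with probability at most $e^{-3D^{7/8}}$. Hence
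$$\mathbb E\,\#\{(v,v'):\ v\text{ a hub},\ \deg v\le2D,\ \deg v'>D^{7/8},\ 0<\mathrm{dist}(v,v')\le2r+2\}\le nq_De^{-2D^{7/8}}.\tag{13}$$
Under the same conditioning, counting pairs of paths closed by an edge shows that the ball contains a cycle with probability $O(D^2/n)$. Altogether,
$$\mathbb E|V_1\cup V_2\cup V_3|\le2+nq_De^{-D^{7/8}}.$$

Hubs outside $V_3$ are tame. Their balls of radius $r+1$ are disjoint and contain no other hub. Let $V_0$ consist of $V_1\cup V_2\cup V_3$ and all hubs whose ball meets $V_1\cup V_2$. By disjointness,
$$\mathbb E|V_0|\le4+2nq_De^{-D^{7/8}}.\tag{14}$$
Delete $V_0$. Let $H$ be the set of remaining hubs and $W$ the set of other remaining vertices. The balls around the vertices of $H$ are intact.

*(b) The graph without hubs.* Let $A_W$ be the adjacency matrix on $W$. The edges with no heavy endpoint form a graph of norm at most $D^{1/3}$. The other edges form a forest, because $V_2$ was deleted. Root each of its trees.

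The edges from a heavy parent to a non-heavy child form disjoint stars, of norm at most $\sqrt{D-D^{6/7}}$. The rest of the forest has maximum degree at most $21D^{2/3}$, because $V_1$ was deleted. By (A2),
$$\|A_W\|\le\sqrt D-\tfrac12D^{5/14}+11D^{1/3}\le\sqrt{D-1}-1 .\tag{15}$$

*(c) Restoring the hubs.* Let $X$ be the $W\times H$ adjacency block, and let $y=\lambda^2\ge D-1$ with $\lambda>0$. By (15) and (A3), the number $N(y)$ of eigenvalues of $G_n-V_0$ above $\lambda$ equals the number of negative eigenvalues of
$$y-\lambda X^T(\lambda-A_W)^{-1}X=y-\sum_{i<2r}\lambda^{-i}X^TA_W^iX-\lambda y^{-r}X^TA_W^r(\lambda-A_W)^{-1}A_W^rX .$$
For $i\le2r$ the matrix $X^TA_W^iX$ is diagonal, since the vertices of $H$ are more than $2r+2$ apart. Their balls are trees, so the diagonal entries vanish for odd $i$ and equal $\xi_{i/2}$ for even $i$. By (5) and (15), the last term has norm at most
$$y^{1/2-r}\cdot2D\,(4D^{7/8})^r\le\delta:=D^{2-r/8}<1 .$$
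The function $y-\sum_{j<r}\xi_jy^{-j}$ vanishes at $Y$ and has derivative at least $1$. Weyl's inequality gives
$$\#\{v\in H:Y_v>y+\delta\}\le N(y)\le\#\{v\in H:Y_v>y-\delta\}.$$

List the squared positive eigenvalues of $G_n-V_0$ and the numbers $Y_v$ in decreasing order. It follows that corresponding terms differ by at most $\delta$ whenever one of them is at least $D$.

Let $Z=\sum\varphi(Y_v)$, summed over all tame hubs of $G_n$. Let $Z^*$ be the number of tame hubs with $Y_v\ge D-1$. The function $\varphi$ is bounded by $1$ and has total variation at most $2$. Using interlacing to restore $V_0$, we obtain
$$\#\{i:\lambda_i\ge\sqrt D\}\le Z^*+|V_0|,\qquad\Big|\sum_{\lambda_i>0}\varphi(\lambda_i^2)-Z\Big|\le\delta Z^*+3|V_0| .\tag{16}$$

*(d) Comparison with the tree.* The ball of a tame hub has at most $(\log n)^{r+2}$ vertices. Explore it breadth first. Each offspring count is binomial with $s_bn+O(n^{2/3})$ trials. At values up to $2D$, its probabilities are the corresponding Poisson probabilities times $1+O(Dn^{-1/3})$. The absence of further edges among the explored vertices costs a factor $1-O(n^{-1/2})$.

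Thus each typed tame ball has its probability in $\mathcal T_a$, multiplied by $1+O(n^{-1/4})$, uniformly. The same exploration shows that two vertices have disjoint prescribed tame balls with probability at most $1+O(n^{-1/4})$ times the product of the two tree probabilities.

By (7), $\mathbb EZ^*\le2D^{C_1+1}nq_D$. To estimate $Z$, we treat the positive and negative parts of $\varphi$ separately, so assume $\varphi\ge0$. Write $I=I_{\mathcal B}(\varphi)\le D^{C_1+1}q_D$. Pairs of tame hubs with intersecting balls are counted by (13). Hence
$$\mathbb EZ=(1+O(n^{-1/4}))\,nI,\qquad\mathbb EZ^2\le(1+O(n^{-1/4}))(nI)^2+\mathbb EZ+nq_D .$$
It follows that
$$\mathbb E|Z-nI|\le D^{C_1+2}\big(n^{-1/8}\,nq_D+\sqrt{nq_D}\big).$$
Since $n^{-1/8}\le e^{-D/8}$, these estimates together with (14) and (16) prove (11) and (12), with $C=C_1+4$. ∎

### Step 5: Assembling the proof

Take $\varphi_D$ and $C_0$ from Proposition 1, and fix $r\ge\max\big(20,\,J+2,\,8(C+C_0+1)\big)$.

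*Proof of Theorem 1.* Fix a large $D$, apply (12) to $\mathcal B_\pm$, and let $n\to\infty$. By (A1),
$$\Big|\int_0^\infty\varphi_D(\lambda^2)\,d\nu_{\mathcal B_\pm}(\lambda)-I_{\mathcal B_\pm}(\varphi_D)\Big|\le D^{-C_0-1}q_D .$$
By Proposition 1 the two integrals differ. By (3), the measures $\nu_{\mathcal B}$ and $\nu_{\mathcal B'}$ differ on $[\sqrt D,\sqrt{D+2}]$ for every large $D$. So statement 3 fails. ∎

*Proof of Theorem 2.* Here $\mathcal B_\pm$ are quotients of $\mathcal B,\mathcal B'$, so both propositions apply to $\mathcal B$ and $\mathcal B'$ themselves. Let $D$ be the largest integer with $nq_D\ge(\log n)^{2(C+C_0+1)}$. Then $D\to\infty$, $D\le\log n$, and $nq_D=(\log n)^{O(1)}$.

Put $S(G)=\sum_{\lambda_i>0}\varphi_D(\lambda_i^2)$ and $g=D^{-C_0}nq_D$, so that $g\to\infty$. Let $\mathcal E_n$ be the set of graphs that have at most $c$ eigenvalues in $[\sqrt D,\infty)$ and satisfy $|S(G)-nI_{\mathcal B}(\varphi_D)|\le g/4$. Define $\mathcal E_n'$ in the same way with $\mathcal B'$. The right side of (12) is at most $2g/D$. For large $L$, (11), (12) and Markov's inequality show that each set has probability tending to one under its model.

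For $G\in\mathcal E_n$ and $G'\in\mathcal E'_n$, only the top $c$ eigenvalues contribute to $S$. Proposition 1 gives
$$g/2\le|S(G)-S(G')|\le2\sqrt{(D+2)\,c}\ \,d_{A_c}(G,G').$$
Hence $d_{A_c}(G,G')\ge1/c$ for large $n$. For the finitely many other $n$, take the sets to be empty. ∎

## Appendix C. Proof of Theorem 3

The first assertion follows from (1). For the rest, put $\Delta(T)=t(T,f)-t(T,f')$. We assume that the polynomials $m_{2j}(xf)-m_{2j}(xf')$ in $x$ all vanish identically, and show in Steps 1–3 that $\Delta=0$.

### Step 1: Trees recognized by one eigenvalue

Call a tree $T$ *isolated* if it has an eigenvalue $\lambda>0$ that belongs to no other tree with at most $|E(T)|$ edges. Extracting the coefficient of $x^{|E(T)|}$ gives
$$\sum_{|E(S)|=|E(T)|}\frac{N_j(S)\,\Delta(S)}{|\mathrm{Aut}\,S|}=0\qquad(j\ge1).$$
By inclusion–exclusion, $N_j(S)=\sum_{E'\subseteq E(S)}(-1)^{|E(S)\setminus E'|}\operatorname{tr}A_{E'}^{2j}$. If $T$ is isolated, the only forest in these sums with eigenvalue $\pm\lambda$ is $T$ itself. Distinct exponential sequences are linearly independent, so $\Delta(T)=0$.

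### Step 2: Making a tree isolated

Let $T$ be a tree on $\{1,\dots,h\}$, with $h\ge2$. For $D\in\mathbb N^h$, form $T[D]$ by attaching $D_i$ new leaves to each vertex $i$. Call $D$ *spread* if $|D_i-iN|\le N/4$ for all $i$, for some $N$ that is sufficiently large in terms of $h$.

**Lemma 2.** There is a coset $\Lambda=D^0+m\mathbb Z^h$ such that $T[D]$ is isolated for every spread $D\in\Lambda$.

*Proof.* Suppose a graph has a vertex cover of size $h$. Let $A'$ be the adjacency matrix on the cover, and let $\Gamma_{ij}$ count the common neighbors of $i,j$ outside it. By Schur's formula, the characteristic polynomial is $\det(z^2-zA'-\Gamma)$ up to a power of $z$. For $T[D]$ this determinant is
$$\phi(z;D)=\det\big(z^2-zA_T-\operatorname{diag}D\big).$$

*The polynomial $\phi$ is irreducible in $\mathbb Q[z,D]$.* It has degree one in each $D_i$, and the coefficient of $D_1\cdots D_h$ is $\pm1$. A proper factorization would therefore divide the variables $D_i$ into two nonempty groups, one for each factor. Take an edge $ij$ of $T$ between the groups. Up to sign, the coefficient of $\prod_{l\ne i,j}D_l$ is $(z^2-D_i)(z^2-D_j)-z^2$. This is not a polynomial in $(z,D_i)$ times a polynomial in $(z,D_j)$, a contradiction. Let $\Lambda$ be a coset given by (A4).

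*A competing tree has bounded complexity.* Let $D\in\Lambda$ be spread. Let $S$ be a tree with at most $|E(T[D])|$ edges that shares a positive eigenvalue with $T[D]$. By irreducibility, all $2h$ roots of $\phi$ are eigenvalues of $S$. Their squares already sum to $2|E(T[D])|$, so the other eigenvalues of $S$ vanish. By (A2), $S$ has a vertex cover of size $h$, and
$$\det(z^2-zA'-\Gamma)=\phi(z;D).\tag{17}$$
Here $\Gamma_{ii}=O(N)$, and $\Gamma_{ij}\in\{0,1\}$ for $i\ne j$. All implied constants depend only on $h$.

Put $z=\sqrt{D_i}$. The diagonal entries on both sides are $O(N)$ and the other entries are $O(\sqrt N)$. Expanding the determinants gives
$$\prod_l(D_i-\Gamma_{ll})=O(N^{h-1}).$$
So some $\Gamma_{ll}$ lies within $N/8$ of $D_i$. The $D_i$ are at least $N/2$ apart, so after relabeling the cover we may take $l=i$ for every $i$. The other factors then have order $N$, which gives $\Gamma_{ii}=D_i+O(1)$. Hence the pair $(A',E)$, with $E=\Gamma-\operatorname{diag}D$, belongs to a finite list that depends only on $h$.

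*Removing coincidences.* For each pair in the list, consider $\det(z^2-zA'-E-\operatorname{diag}D)-\phi(z;D)$. If this is not the zero polynomial, select a nonzero coefficient of a power of $z$. Let $Q(D)$ be the product of the selected coefficients. Choose $D^0\in\Lambda$ with $Q(D^0)\ne0$, and multiply $m$ by a prime that does not divide $Q(D^0)$. Then $Q$ never vanishes on the smaller coset.

On that coset, (17) can hold only as an identity in $D$. In that case $z^2-zA'-E$ and $z^2-zA_T$ have the same principal minors. Those of order one give $E_{ii}=0$. Those of order two give $(zA'_{ij}+E_{ij})^2=z^2(A_T)_{ij}$. Hence $E=0$ and $A'=A_T$, so $S\cong T[D]$. ∎

### Step 3: Removing the leaves

Attaching leaves inserts powers of the degree function, a device also used in [4, 9]. Push the measure $\prod_{ij\in E(T)}f(x_i,x_j)\,dx$ forward under the map $y_i=\int f(x_i,x')\,dx'$. Do the same for $f'$, and let $\pi$ be the difference. This is a compactly supported signed measure on $[0,\infty)^h$. It vanishes on the coordinate hyperplanes, since every vertex of $T$ meets an edge. Moreover
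$$\Delta(T[D])=\int y^D\,d\pi .$$

We may assume $D^0\ge0$. Fix $D\in D^0+m\mathbb N^h$ and put $v=m(1,2,\dots,h)$. The vector $D+\ell v$ is spread for large $\ell$. By Steps 1 and 2, the image of $y^D\pi$ under $y\mapsto y^v$ has vanishing moments of all large orders. It has compact support and no mass at $0$, so it is zero. In particular $\int y^Dd\pi=0$.

This holds for all $D\in D^0+m\mathbb N^h$. The Stone–Weierstrass theorem gives $y^{D^0}\pi=0$, so $\pi=0$ and $\Delta(T)=0$.

### Step 4: Finishing the proof

Suppose that $f,f'$ are not fractionally isomorphic. By Steps 1–3, the polynomial $m_{2j}(xf)-m_{2j}(xf')$ is nonzero for some $j$. It has finitely many roots, which proves statement 1.

For statement 2, put $x=n\rho_n\ge1$. In the expansion of $n^{-1}\mathbb E\operatorname{tr}A^{2j}$, a walk shape with $v$ vertices and $e$ edges contributes $O(n^{v-e-1}x^e)$. The trees give $m_{2j}(xf)$, and the total error is $O(x^{2j}/n)$. Only pairs of walks with a common vertex contribute to the variance, which is therefore $O(x^{4j}/n)$. Both errors tend to zero when $x\le n^{1/(5j)}$, while $|m_{2j}(xf)-m_{2j}(xf')|\to\infty$ as $x\to\infty$. ∎

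## Appendix D. Proof of Corollary 1

By (A1), the empirical spectral distribution of each $G^{(i)}$ converges weakly, along with its second moment. Hence $Q_{G^{(i)}}\to Q_{\mathcal B}$ in $L^2(0,1)$, in probability. By the minimality of $G_N^*$,
$$d_{A_c}^2(G_N^*,G^{(1)})\le\sum_id_{A_c}^2(G_N^*,G^{(i)})\le\sum_id_{A_c}^2(G^{(1)},G^{(i)})=o_{\mathbb P}(n).$$
So $Q_{G_N^*}\to Q_{\mathcal B}$ in $L^2(0,\varepsilon)$. By the definition of $\widehat{\mathcal B}$, the same holds for $Q_{\widehat{\mathcal B}}$.

The map $\mathcal B'\mapsto Q_{\mathcal B'}\in L^2$ is continuous, because the moments are continuous and determine the measure. If $Q_{\mathcal B'}=Q_{\mathcal B}$ on $(0,\varepsilon)$, the two measures agree on an upper tail, and the models are equivalent by Theorem 1. Since $\mathcal B$ is reduced and both models have $k$ communities, $\mathcal B'$ is then a relabeling of $\mathcal B$. The compactness of $\Theta$ finishes the proof. ∎
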